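# TOTAL VARIATION OF THE MARGINAL VALUE OF A LINEAR PROGRAM UNDER CHANGES IN ONE OR TWO MATRIX COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

Let $z(\theta)$, $0\le\theta\le1$, be the optimal value of a linear program with $n$ variables and real constraint matrix $F+\theta G$. Freund showed that an optimal basis yields the marginal value $z'(\theta)$ at all but finitely many $\theta$. We determine how much the marginal value can vary when $G$ and the optimal primal and dual solutions are normalized so that $|z'|\le1$. If $G$ has rank one, the largest possible total variation of $z'$ is $\Theta(n)$, and this order is attained with $\theta$ in a single coefficient. If $\theta$ enters just two coefficients, the largest possible total variation is $2^{\Theta(n)}$, as it is for arbitrary $G$. There is a similar threshold for approximation. For a normalized program of rank one, $O((\varepsilon^{-1}\log\varepsilon^{-1})^{1/2})$ linear pieces approximate $z$ within $\varepsilon$. With two coefficients, $\varepsilon^{-1/2-\gamma}$ pieces can be necessary, for an absolute constant $\gamma>0$.

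*Key words:* Sensitivity Analysis, Parametric Programming, Marginal Value, Total Variation, Nonnegative Rank.

## 1. Introduction

We study the parametric program

$$P(\theta):\qquad z(\theta)=\max\{c\cdot x:\ (F+\theta G)x=b,\ x\ge0\},\qquad 0\le\theta\le1,$$

where $F$ and $G$ are real $m\times n$ matrices. Its postoptimal analysis starts from the formula

$$z'(\theta)=-\pi Gx, \tag{1}$$

in which $x$ and $\pi$ are optimal primal and dual solutions. The formula goes back to Mills [10]. Freund [6, Theorem 2] proved that, even under degeneracy, it holds for every optimal basis outside a finite set of values of $\theta$.

It is natural to ask for a quantitative form of this regularity. Counting the exceptional values says little, since Murty [11] found exponentially many already when the parameter stays out of the matrix. Yet if only $c$ or only $b$ varies, $z$ is convex or concave. The marginal value then moves in one direction, however often the basis changes. A more informative quantity is

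$$V=\text{the total variation of the right derivative } z'_+ \text{ on } [0,1).$$

It adds up the jumps of (1) at the exceptional values and its drift between them.

To give $V$ a meaning we must fix a scale. Call $P(\theta)$ *normalized* if $|G_{ij}|\le1$ for all $i,j$, and every $\theta\in[0,1]$ has an optimal basis whose basic solutions satisfy

$$\sum_{j:\,G_{\cdot j}\ne0}x_j\le1,\qquad \sum_{i:\,G_{i\cdot}\ne0}|\pi_i|\le1. \tag{2}$$

Any program with uniformly bounded optimal primal and dual basic solutions on $[0,1]$ can be rescaled into this form. A normalized program has $|z'|\le1$, so convexity or concavity would give $V\le2$. Freund's description of $z$ gives $V<\infty$, and a count of bases turns this into $V\le2^{O(n)}$.

Earlier work distinguishes changes in one row or column, which admit classical parametric methods (Kim [7]), from simultaneous changes in several. For the latter, Zuidwijk [15] describes $z$ while one basis stays optimal. Derval et al. compute bounds on $z$ over an interval [4], and exploit the low rank of $G$ in evaluating it [5]. Boveroux et al. [3] show that extremizing $z$ is NP-hard in general, but tractable if $G$ has one nonzero row or, for inequality constraints, entries of one sign. We know of no earlier determination of the growth of $V$ under a rank restriction.

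Let $V_r(n)$ be the supremum of $V$ over normalized programs with at most $n$ columns and $\operatorname{rank}G\le r$. In Section 2 we prove that

$$V_1(n)=\Theta(n).$$

In Section 3 we prove our main result,

$$V_r(n)=2^{\Theta(n)}\quad\text{for every } r\ge2.$$

In the example behind it, all data lie in $[-1,1]$ and $G$ has only two nonzero entries, both equal to $-1$. Thus the bound obtained by counting bases can be replaced by its logarithm when one coefficient changes. When two change together, only the constant in its exponent can be improved.

Several tools are borrowed. Passing from a nonnegative factorization of a slack matrix to a small linear program is the idea of Yannakakis [14]. Doubling a configuration at the cost of a few variables is familiar from Ben-Tal and Nemirovski [2]. Lengthening a curve by small, fast loops goes back to Nash [12]. Our Lemma 5 is a version of that device, closely related to the rough vertical curves in the Heisenberg group of Kozhevnikov [8] and of Antonelli and Young [1]. Apart from linear programming duality, everything we use is proved below.

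## 2. Variation of the marginal value under changes of rank one

For a normalized program, fix optimal basic solutions $x_\theta,\pi_\theta$ satisfying (2), and put

$$g(s,t)=-\pi_tGx_s,\qquad z[s,t]=\frac{z(t)-z(s)}{t-s},\qquad Q=m(n+4)\binom nm .$$

The first lemma collects standard facts. Part (i) is the usual saddle point inequality (see Milgrom and Segal [9]), and part (ii) is the argument of [6] with the roots counted.

**Lemma 1.** *Let $P(\theta)$ be normalized.*

(i) *For $s<t$ we have $g(s,t)\le z[s,t]\le g(t,s)$. In particular, $z$ is 1-Lipschitz.*

(ii) *At most $Q$ cut points divide $(0,1)$ into open intervals, on each of which $z'(\theta)$ is monotone and equals $g(\theta,\theta)$.*

(iii) *$V$ is the supremum of $\sum_i|z'(\theta_{i+1})-z'(\theta_i)|$ over increasing sequences of at most $2Q+2$ points in these intervals. Hence $V\le4Q+2$.*

(iv) *For every increasing sequence in $[0,1]$, $\ \sum_i|z[\theta_i,\theta_{i+1}]-z[\theta_{i-1},\theta_i]|\le V$.*

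**Proof.** For all $s,t$,
$$z(s)=c\cdot x_s\le\pi_t(F+tG)x_s=z(t)-(t-s)g(s,t).$$
Together with $|g|\le1$, this gives (i).

For each basis, the basic variables and nonbasic reduced costs are $n$ rational functions of $\theta$. Their numerators, and their common denominator, have degree at most $m$. The second derivative of the objective value of the basis has a numerator of degree at most $3m$. Cut at the roots of all these polynomials, ignoring any that vanish identically. A basis that is optimal at one point of a remaining interval is optimal throughout it, and (ii) follows.

For (iii), monotonicity lets us keep only the first and last points of a sequence within each interval. For (iv), choose a uniformly random point in each $[\theta_i,\theta_{i+1}]$. The expected value of $z'$ there is $z[\theta_i,\theta_{i+1}]$. So the sum in (iv) is at most the expected variation of $z'$ along the chosen points. □

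The result for rank one is:

**Theorem 1.** (i) *If $P(\theta)$ is normalized and $G$ has rank one, then*
$$V\le24+48\lceil\log_2(2Q+2)\rceil=O(n).$$

(ii) *For every $k\ge2$ there is a normalized program with at most $64k+16$ columns, all data in $[-1,1]$, and exactly one nonzero entry in $G$, such that $V\ge(k-1)/528$.*

Informally, the reason for (i) is that $z'$ factors as $uv$, where the planar vector $(u,v)$ turns in one direction only. The product can overshoot its values at the ends of an interval only in proportion to the angle turned there. Each round of bisection therefore adds a bounded amount of variation. The next lemma makes this precise.

**Lemma 2.** *Let $z$, $u$, $v$ be functions on a set of $N$ real numbers, with $|u|,|v|\le1$ and*
$$u_sv_t\le z[s,t]\le u_tv_s\qquad(s<t). \tag{3}$$
*Then the variation of $f=uv$ along the set is at most $24+48\lceil\log_2N\rceil$.*

**Proof.** We first show that the points with $u,v>0$ are consecutive. Let $s<t<w$, with $u_s,v_s,u_w,v_w>0$. By (3),
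$$(u_s/v_s)v_t\le u_t\le(u_w/v_w)v_t,$$
so if one of $u_t,v_t$ is positive, both are. Also $z[s,w]>0$, so $z[s,t]>0$ or $z[t,w]>0$. The first alternative forces $u_t>0$ and the second forces $v_t>0$.

On these points $\rho=u/v$ is nondecreasing. They therefore split into two consecutive classes, with $\rho\le1$ and $\rho>1$.

Take $s<t<w$ in the first class, and put $\kappa=\rho_s/\rho_w\le1$. The slope $z[s,w]$ lies between $z[s,t]$ and $z[t,w]$, which leaves two cases.

- If $z[s,t]\le z[s,w]\le z[t,w]$, then (3) gives $u_sv_t\le u_wv_s$ and $u_sv_w\le u_wv_t$. Hence $\kappa v_s\le v_t\le v_w/\kappa$.
- In the reverse order, (3) gives $u_tv_w\le u_wv_s$ and $u_sv_w\le u_tv_s$. Hence $\kappa v_w\le v_t\le v_s/\kappa$.

Since $f=\rho v^2$, in both cases
$$\kappa^3\min(f_s,f_w)\le f_t,\qquad \kappa^3f_t\le\max(f_s,f_w).$$
All three values of $f$ are at most $\rho_w$. So the distance from $f_t$ to the interval with endpoints $f_s,f_w$ is at most $(1-\kappa^3)\rho_w\le3(\rho_w-\rho_s)$, and
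$$|f_s-f_t|+|f_t-f_w|\le|f_s-f_w|+6(\rho_w-\rho_s). \tag{4}$$

Begin with the two end points of the class, whose values differ by at most 1. In each round, insert a median point into every gap that still contains one. By (4), a round adds at most 6 to the variation, and $\lceil\log_2N\rceil$ rounds suffice. The function equal to $f$ on the class and zero elsewhere thus has variation at most $3+6\lceil\log_2N\rceil$.

The substitution $(\theta,z,u,v)\mapsto(-\theta,-z,v,u)$ preserves (3) and gives the same bound for the second class. The substitution $(z,u,v)\mapsto(-z,v,-u)$ preserves (3) and permutes the four open quadrants cyclically. There are eight classes in all, and $f=0$ outside them. □

We next give a way to build programs with prescribed values. For a matrix $h$, let $\operatorname{rank}_+h$ be the least $R$ such that $h(s,t)=\alpha_s\cdot\beta_t$ with $\alpha_s,\beta_t\in\mathbb R^R_{\ge0}$. This quantity is subadditive. It does not increase when rows or columns are repeated or multiplied by positive numbers.

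**Lemma 3.** *For $s$ in a finite set, let $\theta_s\in[0,1]$, $z_s\in[0,\frac14]$ and $u_s,v_s\in\mathbb R^r_{\ge0}$, with $\|u_s\|_1,\|v_s\|_1\le\frac14$. Suppose that*
$$h(s,t)=z_t-z_s-(\theta_t-\theta_s)\,u_s\cdot v_t \tag{5}$$
*is nonnegative and $\operatorname{rank}_+h\le R$, where $R\ge1$. Put $d=2r+R+2$ and $\Lambda=4d^2+1$. Then there is a normalized program with at most $4d$ columns and all data in $[-1,1]$ such that*
$$z(\theta_s/\Lambda)=z_s/\Lambda\quad\text{for all }s.$$
*Its matrix $G$ has exactly $r$ nonzero entries, all equal to $-1$.*

**Proof.** Write $h(s,t)=\alpha_s\cdot\beta_t$. Scale each coordinate of $\alpha$ so that its maximum over $s$ is $1/(4R)$. If a coordinate of $\alpha$ is identically zero, set that coordinate of $\beta$ to zero instead. Since $h\le\frac12$, all coordinates of $\beta_t$ are then at most $2R$.

We construct a matrix game with $d$ rows. Write a mixed strategy of the maximizing row player as $x=(u,w,\zeta,\alpha,\xi)$, with blocks of sizes $r,r,1,R,1$. Let
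$$x^s=(u_s,\ \theta_su_s,\ z_s,\ \alpha_s,\ \xi_s),$$
where $\xi_s\ge0$ makes the coordinates sum to 1. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the span of the $x^s$. The columns of the game are the linear forms
$$\zeta+\theta u_i-w_i\quad(1\le i\le r),\qquad \zeta\pm4d^2(\Pi x)_j\quad(1\le j\le d).$$
At $\theta=\theta_t$, the strategy $x^t$ earns $z_t$ against every column.

To see that no strategy guarantees more, consider the linear form
$$\psi(x)=\zeta+(\theta_tu-w)\cdot v_t+\alpha\cdot\beta_t-z_t\sum_jx_j .$$
By (5) it vanishes at every $x^s$, so $\psi(x)=\psi(\Pi x)$. Its coefficients satisfy $|\psi_j|\le3d$.

Let the column player put the weights $v_t$ on the first $r$ columns. In the $j$th pair, put weight $|\psi_j|/(4d^2)$ on the column whose sign is opposite to that of $\psi_j$. These weights sum to at most $\frac14+\frac34$. Split the remaining weight equally between the two columns of one pair. The payoff to any mixed strategy $x$ is then
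$$\zeta+(\theta_tu-w)\cdot v_t-\psi(x)=z_t-\alpha\cdot\beta_t\le z_t .$$
So the value of the game at $\theta_t$ is $z_t$.

The payoff matrix has the form $H+\theta E$, where $|H_{ij}|\le\Lambda$ and $E$ has $r$ entries equal to 1 and all others zero. The game $H/\Lambda+\theta E$ has value $z_t/\Lambda$ at $\theta_t/\Lambda$. Its linear program maximizes $y^+-y^-$ over nonnegative variables subject to
$$y^+-y^-+\sigma_j-\sum_i(H/\Lambda+\theta E)_{ij}x_i=0\ \ \text{for each column } j,\qquad \sum_ix_i=1 .$$
This program has $3d+r+2\le4d$ variables, full row rank and a finite optimum, so it always has an optimal basis. Dual feasibility makes the multipliers of the first group of rows a probability vector. Hence (2) holds. □

The scaling by $\Lambda$ does not change chord slopes. By Lemma 1(iv), it therefore remains only to find data with oscillating chord slopes and small $\operatorname{rank}_+h$. We bound the latter with the following observation.

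**Lemma 4.** *Suppose each row $s$ of a matrix carries one of $M$ labels $i(s)$ and a point $y_s$ of a box $B\subset\mathbb R^3$. Suppose the entries are $R_{i(s),t}(y_s)$, where each function $R_{i,t}$ is nonnegative on $B$ and affine in each coordinate separately. Then the matrix has nonnegative rank at most $8M$.*

**Proof.** Multilinear interpolation expresses $R_{i,t}(y)$ as a convex combination of its values at the eight corners of $B$, with weights depending only on $y$. Use one term for each label and corner. □

**Proof of Theorem 1.** (i) Write $-G$ as the outer product of two vectors with entries in $[-1,1]$. By (2), $g(s,t)=u_sv_t$ with $|u_s|,|v_t|\le1$. Now apply Lemma 1(i)–(iii) and Lemma 2.

(ii) We assign data to binary words by induction on their length. Put $\tau=\exp(2^{-k})$, and let $0<\nu\le\frac16$ be small. The empty word has $\theta=z=0$ and $u=v=1$.

At step $\ell=0,\dots,k-1$, let $S_\ell$ be the sum of $2^j$ over the odd $j$ with $0<j<\ell$. Put $X_0=Y_0=1$ and
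$$(X_1,Y_1)=\begin{cases}(\tau^{2^\ell},\,1)&\ell\text{ odd},\\ (1,\,\tau^{-2^\ell})&\ell\text{ even},\end{cases}\qquad \sigma_\ell=Y_1\tau^{S_\ell+1/2}.$$
For a letter $i\in\{0,1\}$ and a word $s$ of length $\ell$, define
$$\theta_{is}=\tfrac i2+\nu\theta_s,\qquad z_{is}=\tfrac i2\sigma_\ell+\nu X_iY_iz_s,\qquad u_{is}=X_iu_s,\qquad v_{is}=Y_iv_s .$$
By induction, words of length $\ell$ satisfy
$$(\theta_s,z_s,u_s)\in B_\ell=[0,1]\times[0,3]\times[1,\tau^{S_\ell}],\qquad \tau^{S_\ell+1-2^\ell}\le v_s\le1 .$$
In particular $1\le u_s\le e$ and $1/e\le v_s\le1$.

Define $h$ by (5) for words of equal length, and consider
$$h(is,jt)-\nu X_jY_j\,h(s,t). \tag{6}$$
For fixed $i,j,t$, regard this as a function of $(\theta_s,z_s,u_s)$ ranging over all of $B_\ell$. It is affine in each coordinate, and it vanishes identically if $i=j$. Otherwise it equals
$$\tfrac12(\sigma_\ell-Y_1u_sv_t)+O(\nu)\quad(i=0,\ j=1),\qquad \tfrac12(X_1u_sv_t-\sigma_\ell)+O(\nu)\quad(i=1,\ j=0).$$
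Since $X_1/Y_1=\tau^{2^\ell}$, we have $Y_1u_sv_t\le\tau^{-1/2}\sigma_\ell$ and $X_1u_sv_t\ge\tau^{1/2}\sigma_\ell$. So for small $\nu$, (6) is nonnegative on $B_\ell$ at every step. Lemma 4 and induction give $\operatorname{rank}_+h\le16k$ on words of length $k$.

The numbers $\theta_s$ increase in the binary order of the words. Fix $1\le\ell\le k-1$ and a prefix $a$ of length $k-1-\ell$. Consider the three consecutive words
$$a\,0\,1^\ell,\qquad a\,1\,0^\ell,\qquad a\,1\,0^{\ell-1}1 .$$
As $\nu\to0$, the two chord slopes tend to $W\sigma_\ell$ and $WX_1Y_1\tau^{-1/2}$. Here $W$ is the product of the factors $X_iY_i$ along the prefix, and $X_1,Y_1$ belong to step $\ell$.

The ratio of these limits is $X_1\tau^{-S_\ell-1}$. For odd $\ell$ we have $2^\ell-1-S_\ell\ge2^{\ell-1}$, and for even $\ell$ we have $S_\ell\ge2^{\ell-1}$. In both cases the logarithm of the ratio has absolute value at least $2^{\ell-1-k}$. All chord slopes are at least $1/e$, because $h\ge0$. So the two limits differ by at least $2^{\ell-1-k}/e$.

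There are $2^{k-1-\ell}$ prefixes, and different pairs $(\ell,a)$ give different middle words. The limiting variation of the chord slopes is thus at least $(k-1)/(4e)$. For small $\nu$ the variation exceeds $(k-1)/11$.

Finally, divide $u,v,z$ by $12,4,48$ respectively. Apply Lemma 3 with $r=1$ and $R=16k$, and then Lemma 1(iv). □

## 3. Variation of the marginal value under changes of rank two or more

Lemma 1(iii) gives $V_r(n)\le2^{O(n)}$ for every $r$. Two coefficients are enough to reach this order.

**Theorem 2.** *There is an absolute constant $M$ with the following property. For every $k\ge1$ there is a normalized program with at most $36Mk+24$ columns, all data in $[-1,1]$, and exactly two nonzero entries in $G$, both equal to $-1$, such that*
$$V\ge4^k/10^5 .$$
*Consequently $V_r(n)=2^{\Theta(n)}$ for every $r\ge2$.*

The construction has a geometric reading. Regard $u_s$ as a point of the plane, and $\{u:u\cdot v_t=1\}$ as a line through $u_t$. If each line separates the earlier points from the later ones, then (5) is nonnegative for $z=\theta$. The margins of separation leave room to add a sawtooth to $z$. In one dimension, the margins between successive points have a bounded sum. In the plane the line can rock back and forth, and the next lemma shows that the sum can then be arbitrarily large.

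**Lemma 5.** *There are arbitrarily large $L$ for which there exist smooth functions $p,q,\varphi:[0,L]\to(-1,1)$ such that*
$$K(s,t)=\frac{\varphi(s)-\varphi(t)+(p(s)-p(t))\,q(t)}{s-t},$$
*extended continuously to $s=t$, is positive on $[0,L]^2$ and equals 1 on the diagonal.*

**Proof.** For $L=\frac12$, take $p=q=0$ and $\varphi(s)=s$. It suffices to show that any admissible $L$ can be increased by a factor of at least $6/5$.

For small $\epsilon>0$, put $\omega=1/(2\epsilon^2)$ and
$$\tilde p=p+\epsilon\sin\omega s,\qquad \tilde q=q+\epsilon\cos\omega s,\qquad \tilde\varphi=\varphi-\epsilon\,q\sin\omega s .$$
These functions still take values in $(-1,1)$. Their quotient is
$$\tilde K=K-\epsilon\,\frac{q(s)-q(t)}{s-t}\sin\omega s+\epsilon\,\frac{p(s)-p(t)}{s-t}\cos\omega t+\epsilon^2\,\frac{\sin\omega s-\sin\omega t}{s-t}\cos\omega t .$$
The two middle terms are uniformly $O(\epsilon)$. The last has absolute value at most $\min\{\frac12,\ 2\epsilon^2/|s-t|\}$.

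In a fixed neighborhood of the diagonal, $K\ge\frac34$, so $\tilde K>0$ there for small $\epsilon$. Outside that neighborhood $\tilde K\to K$ uniformly. Hence $\tilde K>0$ everywhere for small $\epsilon$.

On the diagonal, $\tilde K(s,s)=1+\frac12\cos^2\omega s+O(\epsilon)$. Its integral over $[0,L]$ tends to $5L/4$. Take $\int_0^s\tilde K(y,y)\,dy$ as the new parameter. The quotient stays positive and becomes 1 on the diagonal. □

Sampling these curves would give unbounded variation, but with no useful control on the size of the program. We instead fix one curve and repeat a sample of it at $k$ scales. Each scale multiplies the variation by 4 and adds only a constant to the nonnegative rank.

**Proof of Theorem 2.** *Step 1: the sample.* Fix functions as in Lemma 5 with $L\ge400$. For $i=0,\dots,M-1$, let $p_i,q_i,\varphi_i$ be their values at $iL/M$. For any two indices $s,t$ carrying such data, write
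$$\Gamma(s,t)=\varphi_s-\varphi_t+(p_s-p_t)q_t .$$
Then $\Gamma(i,j)$ has the sign of $i-j$. Since $K$ has a positive minimum and $p,q$ are Lipschitz, there is a constant $C$, independent of $M$, with
$$|p_i-p_j|+|q_i-q_j|\le C\,|\Gamma(i,j)| . \tag{7}$$
Near the diagonal $K\ge\frac12$, and away from it the numerator of $K$ is bounded away from zero. So for all large $M$,
$$|\Gamma(i,j)|\ge\frac L{2M}\ge\frac{200}M\qquad(i\ne j). \tag{8}$$
Fix $M\ge64$ so large that (8) holds and $\mu=2/\sqrt M$ satisfies $2C\mu\le\frac12$. Put $\eta=\mu^2/(2M)=2/M^2$.

*Step 2: the repetition.* Assign data to words over the alphabet $\{0,\dots,M-1\}$. All data of the empty word are zero, and
$$\theta_{is}=\frac iM+\frac{\theta_s}{2M},\qquad p_{is}=p_i+\mu p_s,\qquad q_{is}=q_i+\mu q_s,\qquad \varphi_{is}=\varphi_i-\mu q_ip_s+\mu^2\varphi_s .$$
Since $\mu\le\frac14$, induction gives $\theta_s\in[0,1]$ and $|p_s|,|q_s|,|\varphi_s|\le2$. Expanding the definition of $\Gamma$ gives
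$$\Gamma(is,jt)=\Gamma(i,j)-\mu(q_i-q_j)p_s+\mu(p_i-p_j)q_t+\mu^2\,\Gamma(s,t). \tag{9}$$

*Step 3: the factorization.* Put $\Omega(s,t)=(\theta_s-\theta_t)\Gamma(s,t)$, and let $[i\ne j]$ equal 1 if $i\ne j$ and 0 otherwise. Consider
$$\Omega(is,jt)-\eta\,\Omega(s,t)-\eta\,[i\ne j]. \tag{10}$$
For fixed $i,j,t$, regard this as a function of $(\theta_s,p_s,\varphi_s)$ ranging over the whole box $B=[0,1]\times[-2,2]^2$. It is affine in each coordinate. Throughout $B$, identity (9) holds and $|\Omega(s,t)|\le|\Gamma(s,t)|\le12$.

If $i=j$, then (10) vanishes by (9). If $i\ne j$, then (7)–(9) give
$$\operatorname{sgn}(i-j)\,\Gamma(is,jt)\ \ge\ \tfrac12|\Gamma(i,j)|-12\mu^2\ \ge\ \frac{100-48}{M}=\frac{52}M .$$
Also $\operatorname{sgn}(i-j)(\theta_{is}-\theta_{jt})\ge1/(2M)$. Hence $\Omega(is,jt)\ge26/M^2=13\eta$, and (10) is nonnegative on $B$.

By Lemma 4, the matrix (10) has nonnegative rank at most $8M$. Now let $s=s_1\cdots s_k$ and $t=t_1\cdots t_k$. Apply (10) to the suffixes beginning at position $\ell$, multiply by $\eta^{\ell-1}$, and sum over $\ell$. The sum telescopes, and we obtain
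$$\Omega(s,t)=\Omega_0(s,t)+\sum_{\ell=1}^k\eta^\ell\,[s_\ell\ne t_\ell],\qquad \Omega_0\ge0,\quad \operatorname{rank}_+\Omega_0\le8Mk . \tag{11}$$

*Step 4: the program.* For words of length $k$, define the nonnegative vectors
$$\hat u_s=(\varphi_s-2p_s+7,\ \ p_s+2),\qquad \hat v_t=(1,\ \ q_t+2),$$
and put $D_t=\hat u_t\cdot\hat v_t$. Then
$$\|\hat u_s\|_1\le17,\qquad \|\hat v_t\|_1\le5,\qquad 1\le D_t\le29,\qquad \hat u_s\cdot\hat v_t=D_t+\Gamma(s,t).$$
Let $f_s=\eta^k/29$ if the last letter $s_k$ is odd, and $f_s=0$ if it is even. Set
$$u_s=\frac{\hat u_s}{100},\qquad v_t=\frac{\hat v_t}{20D_t},\qquad z_s=\frac{\theta_s+f_s}{2000}.$$
These data lie in the ranges required by Lemma 3. By (5) and (11),
$$2000\,D_t\,h(s,t)=\Omega_0(s,t)+\sum_{\ell<k}\eta^\ell[s_\ell\ne t_\ell]+\Big(\eta^k[s_k\ne t_k]+D_t(f_t-f_s)\Big).$$
Each of the $k$ terms after $\Omega_0$ is nonnegative, the last because $D_t\le29$. Each depends on $s$ through a single letter, and so has nonnegative rank at most $M$. Therefore $\operatorname{rank}_+h\le9Mk$. Lemma 3, with $r=2$ and $d=9Mk+6$, gives a normalized program of the stated size and form.

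*Step 5: the variation.* Group the words by their first $k-1$ letters. The values $\theta_s$ of the $M^{k-1}$ groups occupy disjoint intervals. Within a group there are $M$ points, with spacing $2(2M)^{-k}$. The chord slopes between successive points alternate between the two values
$$\frac1{2000}\Big(1\pm\frac{(4/M)^k}{58}\Big).$$
By Lemma 1(iv),
$$V\ \ge\ M^{k-1}(M-2)\,\frac{(4/M)^k}{58000}\ \ge\ \frac{4^k}{10^5}.$$
Taking $k=\lfloor(n-24)/(36M)\rfloor$ gives $V_2(n)\ge2^{\Omega(n)}$. Lemma 1(iii) supplies the upper bound. □

We have made no attempt to reduce the very large constant $M$. Note also that the swings of $z'$ counted in Step 5 are individually exponentially small. Their number grows faster than their size decreases.

Our last result concerns tabulating $z$ over a range of $\theta$. A convex or concave 1-Lipschitz function on $[0,1]$ can be approximated within $\varepsilon$ by $O(\varepsilon^{-1/2})$ linear pieces; see Rote [13]. This rate nearly survives a change of rank one, but it fails for two coefficients.

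**Theorem 3.** *There is an absolute constant $\gamma>0$ such that the following hold for all sufficiently small $\varepsilon>0$.*

(i) *If $P(\theta)$ is normalized and $G$ has rank one, then $z$ is uniformly within $\varepsilon$ of a piecewise linear function with $O((\varepsilon^{-1}\log\varepsilon^{-1})^{1/2})$ pieces. The implied constant is independent of $m$ and $n$.*

(ii) *There is a normalized program with $O(\log\varepsilon^{-1})$ columns and two nonzero entries in $G$ for which every piecewise linear function uniformly within $\varepsilon$ of $z$ has at least $\varepsilon^{-1/2-\gamma}$ pieces.*

**Proof.** (i) Let $\bar z$ be the linear interpolant of $z$ on a uniform grid with $N=\lceil1/\varepsilon\rceil$ intervals. Then $|z-\bar z|\le\varepsilon/2$. Apply Lemma 2 to one random point from each interval, as in the proof of Lemma 1(iv). This shows that the slopes of $\bar z$ have variation at most $W=24+48\lceil\log_2N\rceil$.

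Let $J=\lceil(2W/\varepsilon)^{1/2}\rceil$. Cut $[0,1]$ at the multiples of $1/J$, and wherever the accumulated variation of these slopes reaches or passes a multiple of $W/J$. This gives $O(J)$ intervals. Each has length at most $1/J$, and the slope varies by at most $W/J$ in its interior. On each of them, $\bar z$ is within $W/J^2\le\varepsilon/2$ of its chord.

(ii) Take the program of Theorem 2, and let $\Lambda_k=O(k^2)$ be its scaling factor from Lemma 3. At three successive points of one group, the second difference of $z$ has absolute value $\eta^k/(29000\Lambda_k)$. If this exceeds $4\varepsilon$, no affine function is within $\varepsilon$ of $z$ at all three points. An approximation then needs a break in every group, and so has at least $M^{k-1}$ pieces.

Choose the largest $k$ for which $\eta^k/(29000\Lambda_k)>4\varepsilon$. Then $k=O(\log\varepsilon^{-1})$. Since $\eta=2/M^2$, the maximality of $k$ gives $\varepsilon\ge(3/(2M^2))^k$ once $\varepsilon$ is small. Hence
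$$M^{k-1}\ge\frac{\varepsilon^{-\lambda}}M,\qquad \lambda=\frac{\log M}{\log(2M^2/3)}>\frac12 .$$
Any $\gamma$ with $0<\gamma<\lambda-\frac12$ has the required property. □
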